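# Exact Expressive Power of Looped Transformers at Positive Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Padding and looping let a transformer use extra test-time compute without sequential decoding. With hard attention, polynomial padding and $O(\log^d n)$ loops are known to give exactly $\mathsf{TC}^d$. But hard attention is the zero-temperature limit of softmax. How much of this power is left at the temperatures used in practice? We answer this question for every $d\ge1$, for softmax transformers with moderate weights, Lipschitz layer-norm, input-independent attention masks, and an inverse-polynomial output margin. Even with unlimited precision, constant inverse temperature gives exactly $\mathsf{NC}^d$, logarithmic inverse temperature gives exactly $\mathsf{AC}^d$, and polynomial inverse temperature gives exactly $\mathsf{TC}^d$. Thus the $\mathsf{TC}^d$ characterization extends to the first two regimes only if the corresponding circuit classes coincide. Our main tool is *pipelining*: we simulate all layers at once, passing each digit of an activation to the next layer before the later digits are known. This removes a factor of $\log n$, respectively $\log n/\log\log n$, from the depth of a layer-by-layer simulation. It also shows that Lipschitz circuits with unbounded fan-in averaging and at least logarithmic depth are no stronger than Boolean circuits of fan-in two.

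## 1 Introduction

Merrill and Sabharwal (2025a) proved that transformers with polynomial padding and $O(\log^d n)$ looping recognize exactly $\mathsf{FO}$-uniform $\mathsf{TC}^d$. Their model uses averaging hard attention and a layer-norm that can magnify arbitrarily small vectors. They list the choice of attention and normalization among the limitations of their work. Standard transformers instead use softmax with a constant inverse temperature, or sometimes one growing like $\log n$ (Chiang and Cholak, 2022; Nakanishi, 2025), and they add a positive constant inside layer-norm. Does the characterization extend to such models?

The strongest result so far suggests that it might. Svete et al. (2026) show that padded looped transformers recognize $\mathsf{AC}^d$ at constant precision and $\mathsf{TC}^d$ at logarithmic or polynomial precision, with either hard or softmax attention. However, they allow the temperature to shrink as fast as the simulation of hard attention requires (cf. Yang et al., 2024). For looped models with a moderate temperature and high precision, the best upper bound we know of is still $\mathsf{TC}^d$.

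We give exact characterizations in this setting (Table 1). They are stated in terms of the *scale* of a transformer, a common bound on its inverse temperature, weights, width, and layer-norm gain. Our first result is that, at any scale $g$ between $\log n$ and $n$, padded looped transformers are equivalent to $\mathsf{AC}^d$ circuits with added majority gates of fan-in $g$. In particular, polylogarithmic scale gives exactly $\mathsf{AC}^d$. Our second result is that constant scale gives exactly $\mathsf{NC}^d$. One fixed set of weights attains all of these classes as the temperature varies.

| Scale | Previous upper bound | Exact class, for $d\ge 1$ |
|---|---|---|
| constant | $\mathsf{TC}^d$ | $\mathsf{NC}^d$ (Theorem 2) |
| $(\log n)^{\Theta(1)}$ | $\mathsf{TC}^d$ | $\mathsf{AC}^d$ (Corollary 1.1) |
| $\log n\le g\le n$ | $\mathsf{TC}^d$ | $\mathsf{AC}^d$ with majority gates of fan-in $g$ (Theorem 1) |
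| $n^{\Theta(1)}$ | $\mathsf{TC}^d$ | $\mathsf{TC}^d$ (as in prior work) |

*Table 1: Softmax transformers with polynomial padding and $O(\log^d n)$ looping. All rows hold under $\mathsf P$-uniformity, and the last three also hold under $\mathsf L$-uniformity.*

The difficulty lies in the upper bounds. At fixed depth, smooth transformers can be limited through their low sensitivity (Hahn, 2020). After $\Theta(\log n)$ loops, however, even a gain of two per layer magnifies errors polynomially. A simulation must then evaluate the early attention layers to inverse-polynomial accuracy, which is as hard as computing majority. Doing this one layer at a time costs depth $\Theta(\log n/\log\log n)$ per layer with unbounded fan-in, and $\Theta(\log n)$ with bounded fan-in.

We avoid this cost by overlapping the layers, so that digit $t$ of layer $\ell$ is ready at depth $O(\ell+t)$. The closest precedents are on-line arithmetic (Trivedi and Ercegovac, 1977) and the proof by Cheng and Wang (2024) that $\mathsf{BPL}\subseteq\mathsf{AC}^1$, which combines approximate counting with gradual refinement of matrix powers. We extend this kind of refinement to nonlinear layers with input-dependent attention weights. At constant scale, even approximate counting is too expensive. There we prove a general circuit result, possibly of separate interest, that removes averaging gates using expander graphs (Theorem 3).

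Together, these results determine how far the theorem of Merrill and Sabharwal extends to smooth transformers. Its consequence that polylogarithmic looping gives $\mathsf{NC}$ holds at every scale. The equality with $\mathsf{TC}^d$ holds at logarithmic scale if and only if $\mathsf{AC}^d=\mathsf{TC}^d$, and at constant scale if and only if $\mathsf{NC}^d=\mathsf{TC}^d$.

## 2 Preliminaries

Throughout, $d\ge1$ is a fixed integer and $\log$ has base two. We ignore finitely many input lengths.

### 2.1 Softmax-Attention Transformers

We follow the masked pre-norm architecture of Merrill and Sabharwal (2025a), with softmax attention (SMAT) and a positive layer-norm constant. On input $w\in\{0,1\}^n$, the transformer reads a beginning-of-sequence (BoS) token, then $w$, then blank padding tokens, for $N$ tokens in total. The residual stream $\mathbf h_i\in\mathbb R^m$ starts as the sum of a token embedding and a rational position embedding.

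Each sublayer has a matrix $\mathbf M$ and reads

$$\mathbf z_i=\mathsf{LN}(\mathbf M\mathbf h_i),\qquad\text{where}\quad \mathsf{LN}(\mathbf x)=\frac{\mathbf x}{\sqrt{\|\mathbf x\|_2^2+\varepsilon}},\quad \varepsilon>0 .$$

It then adds an update $\boldsymbol\delta_i$ to $\mathbf h_i$. Standard layer-norm and RMS norm have this form up to rescaling, since centering can be folded into $\mathbf M$. The map $\mathsf{LN}$ is injective, takes values in the unit ball, and is $\varepsilon^{-1/2}$-Lipschitz.

**Definition 1** (Sublayers). A *feedforward sublayer* computes $\boldsymbol\delta_i$ from $\mathbf z_i$ by a ReLU network with one hidden layer and biases. In a *self-attention sublayer*, each head computes $\mathbf q_i,\mathbf k_i,\mathbf v_i$ as linear functions of $\mathbf z_i$ and returns

$$\frac{\sum_{j\in\mathcal N(i)}\exp(\beta\,\mathbf q_i^\top\mathbf k_j)\,\mathbf v_j}{\sum_{j\in\mathcal N(i)}\exp(\beta\,\mathbf q_i^\top\mathbf k_j)} .$$

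The update $\boldsymbol\delta_i$ is a linear function of the head outputs. Here $\beta$ is the *inverse temperature*. The nonempty sets $\mathcal N(i)\subseteq[N]$ form the head's *pattern*, which may depend on $n$ but not on $w$.

Causal masking is the pattern $\mathcal N(i)=[i]$. Unmasked, sliding-window, and strided attention are also patterns. Hard attention with input-independent scores is obtained by choosing a pattern and setting $\mathbf q_i=0$. Our upper bounds hold for all patterns.

### 2.2 Padded and Looped SMATs

A *padded looped family* has one transformer for each $n$, with $N=n^{O(1)}$. It has a constant number of sublayers, a middle block of which is repeated $O(\log^d n)$ times. Its output $y(w)$ is a linear function of the final residual stream at the last token. The family *recognizes* $L$ if, for some constant $c$, we have $y(w)\ge n^{-c}$ for $w\in L$ and $y(w)\le -n^{-c}$ for $w\notin L$.

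Let $g=g(n)\in[2,n]$ be an integer computable from $1^n$ in logarithmic space. We omit ceilings, as in $g=\log n$.

**Definition 2** (Scale). A family has *scale* $g$ if the following are all $g^{O(1)}$:

1. the model width, feedforward width, and number of heads;
2. the absolute values and bit lengths of $\beta$, $\varepsilon$, $1/\varepsilon$, and all parameters, which are rational;
3. the absolute values of the entries of the position embeddings.

Thus scale $2$ means constant scale, and scale $\log n$ covers all polylogarithmic bounds. For $\mathsf U\in\{\mathsf L,\mathsf P\}$, a family is $\mathsf U$-*uniform* if its description can be computed from $1^n$ in $\mathsf U$ (cf. London and Kanade, 2025; Svete et al., 2026). The description includes the parameters, $\beta$, $\varepsilon$, $N$, the loop count, the position embeddings, and the patterns. We write $\mathsf U$-uniform $\mathsf{SMAT}^d_*[g]$ for the languages recognized by such families at scale $g$. We write $\mathsf{AHAT}^d_*$ for the hard-attention class of Merrill and Sabharwal (2025a).

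**Precision.** We work with exact real arithmetic. Every sublayer is $g^{O(1)}$-Lipschitz in the maximum norm, so an error of $2^{-p}$ per sublayer changes the output by at most $g^{O(\log^d n)}2^{-p}$. Our results therefore also hold when each sublayer is accurate to $p\ge\log^{d+2}n$ bits, and in particular at polynomial precision.

### 2.3 Circuit Complexity

The classes $\mathsf{NC}^d\subseteq\mathsf{AC}^d\subseteq\mathsf{TC}^d$ are defined by circuits of polynomial size and depth $O(\log^d n)$. Besides NOT, they allow AND/OR of fan-in two, AND/OR of unbounded fan-in, and AND/OR/MAJ of unbounded fan-in, respectively.

**Definition 3** ($g$-circuits). A *$g$-circuit* has NOT gates, AND/OR gates of unbounded fan-in, and MAJ gates of fan-in at most $g$. The class $\mathsf{TC}^d[g]$ is defined by $g$-circuits of polynomial size and depth $O(\log^d n)$.

We use the following published results.

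- **Hard attention and uniformity.** For $d\ge1$, $\mathsf{AHAT}^d_*=\mathsf{FO}$-uniform $\mathsf{TC}^d$. Moreover, the $\mathsf L$-uniform and $\mathsf{FO}$-uniform versions of $\mathsf{AC}^d$ coincide, as do those of $\mathsf{TC}^d$ (Merrill and Sabharwal, 2025a, Theorems 2 and 3).
- **Arithmetic.** Iterated addition, iterated multiplication, and division of binary integers are in uniform $\mathsf{TC}^0$. So is approximating $\sqrt x$, or $\exp x$ for polynomially bounded $x$, to polynomially many bits (Hesse et al., 2002; Chiang, 2025).
- **Approximate majority.** There are uniform $\mathsf{AC}^0$ circuits that accept all strings with at least a $3/4$ fraction of ones and reject all strings with at most a $1/4$ fraction (Ajtai, 1993).
- **Expanders.** For every $a\ge1$, there is an explicit $8$-regular multigraph on $a^2$ vertices whose normalized adjacency matrix $W$ satisfies $\|W-J\|_2\le5\sqrt2/8<0.9$. Here $J$ replaces every coordinate by the mean (Gabber and Galil, 1981; Hoory et al., 2006, Section 8).

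### 2.4 Averaging Circuits

Let $\mathrm{clip}(x)=\mathrm{ReLU}(x+1)-\mathrm{ReLU}(x-1)-1$, the point of $[-1,1]$ nearest to $x$.

**Definition 4** (Averaging circuit). An *averaging circuit* computes a real number from input bits and rational constants in $[-1,1]$, using:

1. *basic gates* $x$, $x+y$, $x-y$, $x/2$, and $\mathrm{ReLU}(x)$;
2. the *square gate* $\mathrm{sq}(x)=\mathrm{clip}(x)^2$;
3. a fixed finite set of *analytic gates* $x\mapsto\sum_{s\ge0}a_s\,\mathrm{clip}(x)^s$, where $a_s\in\mathbb Q$ is computable in time polynomial in $s$, and $|a_s|\le\rho^s$ for a constant $\rho<1$;
4. *averaging gates*, which return the mean of any number of inputs.

Size counts gates and wires. The gates of the first three kinds are $O(1)$-Lipschitz, and values at depth $D$ have magnitude $2^{O(D)}$. Numbers in $[-1,1]$ can be multiplied in constant depth, since

$$xy=\mathrm{sq}\big(\tfrac{x+y}2\big)-\mathrm{sq}\big(\tfrac{x-y}2\big).\tag{1}$$

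## 3 From Circuits to Softmax Transformers

We begin with the construction used in all of our characterizations. As in London and Kanade (2025) and Svete et al. (2026), padding tokens stand for gates and wires. Here we also need to track the temperature that each gate requires.

Call a Boolean circuit *normal* if it is obtained as follows. Start with a leveled circuit whose inputs are at level $0$, whose output is on the top level, and whose MAJ gates have odd fan-in. Then place an identity gate on every wire. Standard logspace transformations make a circuit normal, at the cost of a constant factor in depth, a polynomial in size, and one extra input per MAJ gate. We encode truth values as $\pm1$.

**Lemma 1** (Fixed weights). *There is a fixed block of four sublayers with the following property. Let $C$ be a normal circuit of depth $D$, with fan-in at most $K$ and MAJ fan-in at most $G$ (take $G=1$ if there are no MAJ gates). Suppose*

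$$\beta\ge24\,G\ln(10K).$$

*Then, with one padding token per gate, the block outputs $C(w)$ after $D$ loops. The position embeddings are bounded by a constant, and they and the patterns are computable from $C$ in logarithmic space.*

*Proof.* Assign gates to padding tokens in order of level, with the output last. For a gate $i$, let $\mathcal N(i)$ be its inputs. For all other tokens, let $\mathcal N(i)$ contain only BoS. Treat identity and NOT gates as OR gates with one input. The position embedding stores $\theta_i=2,-2,0$ for OR, AND, MAJ, respectively (and $0$ at other tokens). It also stores $\nu_i=-1$ for NOT gates and $\nu_i=1$ otherwise.

There are five more coordinates, $x,a,b,e,o$. They start at zero, except that $x_i=\pm1$ at input tokens. Set $\varepsilon=4$. The four sublayers are as follows.

1. *Average.* Read only $x_i$ and use zero scores. For $x_j\in\{-1,0,1\}$, this adds the mean of $x_j/\sqrt5$ over $\mathcal N(i)$ to $a_i$.
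2. *Select.* Read $(a_i+\theta_i,x_i)$. If $|a_i|\le1$, the layer-norm denominator $r_i$ lies in $[2,4]$. Use query $(a_i+\theta_i)/r_i$, and use $x_j/r_j$ as both key and value. Add the result to $b_i$.
3. *Threshold.* Read $b_i$. Using a piecewise linear function, add $\operatorname{sign}(b_i)$ to $e_i$ if $|b_i|\ge1/8$, and add $0$ if $|b_i|\le1/16$.
4. *Update.* Read $(x_i,o_i,e_i,\nu_i)$ and set $(x_i,o_i,e_i)\gets(\nu_ie_i-o_i,\ \nu_ie_i,\ 0)$.

The last sublayer exists because it reads only finitely many vectors, which remain distinct under $\mathsf{LN}$. Some rational linear functional separates them, and we apply to it piecewise linear functions that are constant near each resulting value.

We claim that after $\ell$ loops, $x_i$ is the value of token $i$ if it is on level $\ell$, and $x_i=0$ otherwise. Furthermore, $o_i$ is the value of $i$ for gates on levels $1,\dots,\ell$, and is zero elsewhere. We argue by induction on $\ell$.

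A token whose inputs all have $x_j=0$ adds nothing to $a_i$ or $b_i$. So for a gate $i$ on level $\ell$, these two coordinates change only in loop $\ell$. In that loop, step 1 gives $|a_i|\le1/\sqrt5$ and $|a_i+\theta_i|\ge1/(\sqrt5G)>1/(3G)$. The sign $\sigma$ of $a_i+\theta_i$ is $+1$ for OR, $-1$ for AND, and the majority value for MAJ.

In step 2, inputs equal to $\sigma$ get scaled score at least $\beta/(48G)$, and the other inputs get at most $-\beta/(48G)$. If some input equals $\sigma$, the others have total weight at most $Ke^{-\beta/(24G)}\le1/10$. Hence

$$\sigma b_i\ge\tfrac9{10}\cdot\tfrac14-\tfrac1{10}\cdot\tfrac12>\tfrac16 .$$

If no input equals $\sigma$, then $-\sigma b_i\ge1/4$. In both cases $\nu_i\operatorname{sign}(b_i)$ is the value of the gate. Steps 3 and 4 write this value to $x_i$ and $o_i$. In later loops they preserve $o_i$ and set $x_i=0$. Tokens with $b_i=0$, including the input tokens, get $x_i=o_i=0$. This proves the claim, and the output is $o_N$. ∎

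At logarithmic scale, ordinary causal masking can replace the patterns.

**Lemma 2** (Causal masking). *Suppose that in Lemma 1 the circuit has polynomial size and polylogarithmic depth, and $G=O(n)$. Then the simulation can use causal masking, with the same $\beta$, width $O(\log n)$, and weights of magnitude $O(\log^2n)$.*

*Proof.* Give BoS, each input, and each original gate its own label. Give all the wire gates entering the same gate a common new label. Then each $\mathcal N(i)$ is a subset of $[i]$ consisting of all tokens with one label.

Encode labels as unit vectors in $\{\pm1/k\}^{k^2}$, where $k^2=\Theta(\log n)$. Add to position $i$ its own label $\boldsymbol\kappa_i$, the label $\mathbf p_i$ of $\mathcal N(i)$, and a constant $1$. Let every sublayer also read these coordinates, and lower $\varepsilon$ from $4$ to $1$. All layer-norm denominators are then unchanged.

In both attention sublayers, add $\Gamma(\mathbf p_i^\top\boldsymbol\kappa_j-1)/(r_ir_j)$ to $\mathbf q_i^\top\mathbf k_j$, where $r_i\in[2,4]$ is that sublayer's denominator. This term is zero on $\mathcal N(i)$ and at most $-\Gamma/(8k^2)$ elsewhere. The original term has magnitude at most $1$. For $\Gamma=8k^2(2+\lceil\log(Nn^2)\rceil)$, the total weight outside $\mathcal N(i)$ is thus at most $n^{-2}$.

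Each head's output is therefore within $n^{-2}$ of its output under the original pattern on the same state. Over all loops, these errors in $a_i$ and $b_i$ sum to $o(1/G)$. The inequalities used in Lemma 1 still hold: $|a_i|\le1$ always, $|b_i|\le1/16$ before the gate's loop, and $|a_i+\theta_i|>1/(3G)$ and $|b_i|\ge1/8$ with the correct signs from then on. So $x,e,o$ take exactly the same values as before. ∎

## 4 Logarithmic-Scale Looped Transformers Recognize Exactly $\mathsf{FO}$-Uniform $\mathsf{AC}^d$

In this section, $\log n\le g\le n$. Call a fixed-point number *short* if it has $g^{O(1)}$ bits. The circuits in the next two lemmas have size $n^{O(1)}$ and can be constructed in logarithmic space.

**Lemma 3** (Short arithmetic). *Any uniform $\mathsf{TC}^0$ function on $g^{O(1)}$ bits has constant-depth $g$-circuits. The sum of $K\le n^{O(1)}$ short numbers has $g$-circuits of depth $O(1+\log K/\log g)$.*

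*Proof.* Iterated addition on $r$ input bits has constant-depth majority circuits with at most $r^a$ wires, for a constant $a$. So a constant-depth $g$-circuit can add $\lfloor g^{1/(2a)}\rfloor$ numbers of $O(\log g)$ bits each. A constant-height tree of these circuits counts $g^{O(1)}$ bits, and hence simulates any MAJ gate of fan-in $g^{O(1)}$. This proves the first statement. For the second, use a $g$-ary tree of additions. ∎

Long sums can be approximated at a rate of one base-$g$ digit per constant amount of depth. The next lemma is a version for $g$-circuits of approximate counting by hashing (Stockmeyer, 1983; Cheng and Wang, 2024). We include a proof in Appendix A.

**Lemma 4** (Approximate sums). *For every integer $s\ge1$, a $g$-circuit of depth $O(s)$ approximates the sum of $N\le n^{O(1)}$ nonnegative short numbers within a factor $1\pm g^{-s}$. The constants in the size and depth bounds do not depend on $s$.*

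Applying Lemma 4 at full accuracy in each layer would be too slow. Instead, we split each attention weight into successive corrections. The large corrections must be summed accurately, but they are available early. The late corrections are small, so a rough sum suffices.

**Lemma 5.** *For $\mathsf U\in\{\mathsf L,\mathsf P\}$, $\mathsf U$-uniform $\mathsf{SMAT}^d_*[g]\subseteq\mathsf U$-uniform $\mathsf{TC}^d[g]$.*

*Proof.* Unroll the transformer into $D=O(\log^dn)$ sublayers. Let $H^\ell$ collect the residual streams of all tokens after $\ell$ sublayers. Since $\mathsf{LN}$ is bounded and Lipschitz, all queries, keys, values, and feedforward updates are $g^{O(1)}$-bounded and $g^{O(1)}$-Lipschitz functions of one token's residual stream. In particular, $\|H^\ell\|_\infty\le(D+1)\,g^{O(1)}=g^{O(1)}$.

For a constant $c$ and an integer $T=O(\log n)$ chosen below, we compute arrays $H^{\ell,t}$ of short numbers with

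$$\|H^{\ell,t}-H^\ell\|_\infty\le g^{-t}\qquad\text{for }0\le t\le T+c(D-\ell).$$

Whatever these constants are, every such $t$ is at most $g^{d+1}$ for large $n$. The exponents hidden in $g^{O(1)}$ below thus do not depend on $c$. The arrays $H^{0,t}$ consist of hardwired constants selected by input bits. For $\ell\ge1$, we will ensure the following, for a constant $C$:

$(\star)$ $H^{\ell,t}$ is computed from the arrays $H^{\ell-1,t'}$ with $t'\le t+c$, and every path from $H^{\ell-1,t'}$ to $H^{\ell,t}$ has length at most $C(t+c-t'+1)$.

*Feedforward sublayers.* For large enough $c$, evaluate the sublayer on $H^{\ell-1,t+c}$ in constant depth using Lemma 3.

*Attention weights.* Fix a token $i$, a head, and one coordinate $v_j$ of the values. Choose an integer $V=g^{O(1)}$ such that always $|v_j|\le V-1$. This coordinate of the head's output is

$$\frac{\sum_{j\in\mathcal N(i)}\exp(\beta\,\mathbf q_i^\top\mathbf k_j)(v_j+V)}{\sum_{j\in\mathcal N(i)}\exp(\beta\,\mathbf q_i^\top\mathbf k_j)}-V.\tag{2}$$

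Let $U=\sum_ju_j$ be either of the two sums. Each $u_j$ is positive, and $\ln u_j$ is a $g^{O(1)}$-bounded and $g^{O(1)}$-Lipschitz function of $(\mathbf h_i,\mathbf h_j)$. By Lemma 3, there is therefore a constant $c_1$ such that, from $H^{\ell-1,r+c_1}$, we can compute in constant depth short numbers $u_j^{(r)}$ with

$$|u_j^{(r)}-u_j|\le g^{-r}u_j .$$

*Attention sums.* Put $u_j^{(-1)}=0$ and $\Delta_j^{(r)}=u_j^{(r)}-u_j^{(r-1)}$. For every $r\ge0$,

$$\sum_j|\Delta_j^{(r)}|\le2g^{1-r}U.\tag{3}$$

Let $k=t+c_2$, for a constant $c_2$. For each $r=0,\dots,k$, estimate $\sum_j\Delta_j^{(r)}$ by applying Lemma 4 with $s=k-r+1$ to the positive and negative parts separately. By (3), this estimate has error at most

$$g^{-(k-r+1)}\cdot2g^{1-r}U=2g^{-k}U.$$

Add the $k+1$ estimates in constant depth. The exact sums telescope to $\sum_ju_j^{(k)}$, so the result differs from $U$ by at most $(2k+3)g^{-k}U$.

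Substitute the two estimates in (2), apply the output projection, and add $H^{\ell-1,t+c_2}$. This takes constant depth and has error at most $g^{O(1)}g^{-k}$, which is at most $g^{-t}$ for large enough $c_2$. Set $c=c_1+c_2$. The array $H^{\ell-1,t'}$ with $t'=r+c_1$ enters only the corrections $r$ and $r+1$, and possibly the final addition. Paths from it thus have length $O(k-r+1)=O(t+c-t'+1)$. This proves $(\star)$.

*Total depth.* By induction on $\ell$, the array $H^{\ell,t}$ is available at depth $C(t+(c+1)\ell+1)$, because

$$C\big(t'+(c+1)(\ell-1)+1\big)+C(t+c-t'+1)=C\big(t+(c+1)\ell+1\big).$$

Choose $T=O(\log n)$ so that $H^{D,T}$ determines $y(w)$ with error smaller than the margin. The sign of $y(w)$ is then computed in depth $O(D+T)=O(\log^dn)$. The circuit consists of polynomially many of the circuits from Lemmas 3 and 4, indexed by a constant number of $O(\log n)$-bit counters. It is therefore $\mathsf U$-uniform and has polynomial size. ∎

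The constructions of Section 3 match this upper bound.

**Theorem 1.** *For $d\ge1$, $\log n\le g\le n$, and $\mathsf U\in\{\mathsf L,\mathsf P\}$,*

$$\mathsf U\text{-uniform }\mathsf{SMAT}^d_*[g]=\mathsf U\text{-uniform }\mathsf{TC}^d[g].$$

*The class is unchanged if we require causal masking. It is also unchanged if we instead require fixed width, weights, and $\varepsilon$.*

*Proof.* One inclusion is Lemma 5. For the other, apply Lemma 1 or Lemma 2 with $G=g+1$ and $K=n^{O(1)}$. Then $\beta=O(g\log n)=g^{O(1)}$. ∎

**Corollary 1.1.** *For $d\ge1$,*

$$\mathsf L\text{-uniform }\mathsf{SMAT}^d_*[\log n]=\mathsf{FO}\text{-uniform }\mathsf{AC}^d,\qquad \mathsf L\text{-uniform }\mathsf{SMAT}^d_*[n]=\mathsf{FO}\text{-uniform }\mathsf{TC}^d .$$

*The first class is already attained with $\beta=O(\log n)$. It equals $\mathsf{AHAT}^d_*$ if and only if $\mathsf{FO}$-uniform $\mathsf{AC}^d$ and $\mathsf{TC}^d$ coincide.*

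*Proof.* A MAJ gate of fan-in $\log n$ has a polynomial-size DNF, so $\mathsf{TC}^d[\log n]=\mathsf{AC}^d$. We may then take $G=1$ in Lemmas 1 and 2. Lemma 3 gives $\mathsf{TC}^d[n]=\mathsf{TC}^d$. The rest follows from Theorem 1 and the results of Merrill and Sabharwal stated in Section 2.3. ∎

Svete et al. (2026) also obtain $\mathsf{AC}^d$, by limiting every number to a constant number of bits. In Corollary 1.1 the precision is unlimited, and a head can compute the exact mean of its values in every loop. The transformer still stays in $\mathsf{AC}^d$, because it needs many layers before it can act on the low-order digits of that mean.

## 5 Constant-Scale Looped Transformers Recognize Exactly $\mathsf P$-Uniform $\mathsf{NC}^d$

At constant scale, the unnormalized attention weights lie between two positive constants. A head is then a quotient of two bounded averages, which lets us write the transformer as an averaging circuit. Some care is needed because the residual stream can grow with the number of loops.

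**Lemma 6.** *The output of a $\mathsf P$-uniform constant-scale family with $D=O(\log^d n)$ unrolled sublayers is computed exactly by $\mathsf P$-uniform averaging circuits of polynomial size and depth $O(D)$.*

*Proof.* *Bounded arithmetic.* On any fixed bounded range, products take constant depth by (1) and rescaling by powers of two. So does $\exp$, by halving, the analytic gate $\exp(\mathrm{clip}(x)/2)$, and repeated squaring. For $x$ in a fixed range $[4^{-k},4^k]$, write $x=4^k(1-\rho u)$ with $\rho=1-16^{-k}$ and $u\in[0,1]$. Then

$$x^{-1/2}=2^{-k}\sum_{s\ge0}\binom{2s}{s}4^{-s}\rho^su^s .$$

So $x^{-1/2}$ and its square $1/x$ also take constant depth.

*Sublayers.* Given the vectors $\mathbf z_i$, a feedforward update needs only bounded arithmetic and ReLU. For a head, compute $\exp(\beta\,\mathbf q_i^\top\mathbf k_j)$ and its product with $\mathbf v_j$ for every pair $i,j$. Average both over $\mathcal N(i)$ and divide. The divisor lies between two positive constants. Thus every update $\boldsymbol\delta_i$ takes constant depth and has norm $O(1)$.

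*Layer-norm.* For each token and each of the constantly many matrices $\mathbf M$, maintain the bounded quantities

$$\gamma=(\|\mathbf M\mathbf h\|_2^2+\varepsilon)^{-1/2},\qquad\mathbf z=\gamma\,\mathbf M\mathbf h .$$

Initially $\mathbf h$ is bounded, so we compute them directly. When $\mathbf h$ becomes $\mathbf h+\boldsymbol\delta$, their new values are

$$\gamma'=\gamma\,\omega^{-1/2},\qquad\mathbf z'=(\mathbf z+\gamma\mathbf M\boldsymbol\delta)\,\omega^{-1/2},\qquad\text{where}\quad\omega=\|\mathbf z+\gamma\mathbf M\boldsymbol\delta\|_2^2+\varepsilon\gamma^2 .$$

The number $1/\gamma$ is the norm of $(\mathbf M\mathbf h,\sqrt\varepsilon)$. It is always at least $\sqrt\varepsilon$, and it changes by at most $\|\mathbf M\boldsymbol\delta\|_2=O(1)$. Hence $\omega=(\gamma/\gamma')^2$ lies between two positive constants, and this step takes constant depth.

*Output.* Apply the linear output map to the last token's initial vector and to each of its $D$ updates, and add the results. ∎

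Theorem 3, proved in the next section, converts these circuits to Boolean circuits of fan-in two. This gives our second characterization.

**Theorem 2.** *For $d\ge1$, $\mathsf P$-uniform $\mathsf{SMAT}^d_*[2]=\mathsf P$-uniform $\mathsf{NC}^d$.*

*Proof.* Lemma 1 with $K=2$, $G=1$, and $\beta=72$ simulates $\mathsf{NC}^d$ at constant scale. Conversely, take the averaging circuit from Lemma 6. Choose $D=\Theta(\log^dn)$ to be at least its depth and the logarithm of its size, and large enough that $2^{-D}$ is below the margin. Then apply Theorem 3. ∎

Logarithmic looping solves graph connectivity with hard attention (Merrill and Sabharwal, 2025b). We can now say what temperature this takes.

**Corollary 2.1.** *With $O(\log n)$ looping and polynomial padding, directed graph connectivity is recognized at scale $\log n$ with $\beta=O(\log n)$. It is recognized by a $\mathsf P$-uniform family of constant scale if and only if $\mathsf{NL}\subseteq\mathsf P$-uniform $\mathsf{NC}^1$.*

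*Proof.* The problem is in uniform $\mathsf{AC}^1$ and is $\mathsf{NL}$-complete under $\mathsf{FO}$ reductions. Apply Corollary 1.1 and Theorem 2. ∎

The dependence on scale disappears in the union over all $d$.

**Corollary 2.2.** *At every scale $g$, $\mathsf L$-uniform families with polynomial padding and polylogarithmic looping recognize exactly $\mathsf{FO}$-uniform $\mathsf{NC}$.*

*Proof.* By Lemma 1 and by Lemma 5 at scale $n$, the class $\mathsf L$-uniform $\mathsf{SMAT}^d_*[g]$ lies between $\mathsf L$-uniform $\mathsf{NC}^d$ and $\mathsf L$-uniform $\mathsf{TC}^d$. Take the union over $d$. ∎

## 6 Fan-In Collapse for Averaging Circuits

We now show that averaging circuits can be simulated with fan-in two. The main step is an abstract form of pipelining. It applies whenever each layer is a series whose expensive terms have small Lipschitz constants.

**Lemma 7** (Pipelining). *Fix constants $A,c\ge1$ and $0<\lambda<1$, and a set of real gates that includes addition. Let $F_1,\dots,F_D$ be maps between normed coordinate spaces, and let $x_\ell=F_\ell(x_{\ell-1})$. Suppose that $F_\ell=\sum_{s\ge0}F_{\ell,s}$, where*

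1. *$F_{\ell,s}$ has a circuit of depth at most $c(s+1)$;*
2. *$F_{\ell,s}$ is $A\lambda^{2s}$-Lipschitz;*
3. *$\|F_{\ell,s}(x_{\ell-1})\|\le B\lambda^{2s}$ for all inputs $x_0$ under consideration.*

*Then, for each $T\ge1$, a circuit of depth $(c+1)(D+T)$ maps $x_0$ to within $B\,2^{O(D)}\lambda^T$ of $x_D$. It consists of $O(DT^2)$ vector additions and copies of the circuits for $F_{\ell,s}$ with $s\le T$.*

*Proof.* For $0\le t\le T$, define $x_{0,t}=x_0$ and

$$x_{\ell,t}=\sum_{s=0}^tF_{\ell,s}(x_{\ell-1,t-s}).$$

Add the terms in the order $s=t,t-1,\dots,0$, so that term $s$ passes through at most $s+1$ additions. By induction, $x_{\ell,t}$ has depth at most

$$\max_s\big[(c+1)(\ell-1+t-s)+(c+1)(s+1)\big]=(c+1)(\ell+t).$$

For the error, suppose $\|x_{\ell-1,t}-x_{\ell-1}\|\le E_{\ell-1}\lambda^t$ for all $t$, where $E_0=0$. Then

$$\|x_{\ell,t}-x_\ell\|\le\sum_{s=0}^tA\lambda^{2s}E_{\ell-1}\lambda^{t-s}+\sum_{s>t}B\lambda^{2s}\le\frac{AE_{\ell-1}+B}{1-\lambda}\,\lambda^t .$$

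So we may take $E_\ell=(AE_{\ell-1}+B)/(1-\lambda)$, which gives $E_D\le B\,2^{O(D)}$. ∎

To apply this to an averaging gate, we expand the mean as a series of expander walks. These walks contract the Euclidean norm, so the rest of each layer must be Lipschitz in that norm as well. Unbounded fan-out would prevent this. We therefore replicate each gate in proportion to how heavily it is used. Replicating gates and mixing the copies by expanders is familiar from fault-tolerant computation (Pippenger, 1985). Mixing values that are still changing is familiar from dynamic consensus (Zhu and Martínez, 2010).

**Lemma 8** (Removing averages). *Let an averaging circuit have size $S$ and depth at most $D$, where $D\ge\log S$. In polynomial time, we can construct a circuit without averaging gates, of depth $O(D)$ and size $(SD)^{O(1)}$, whose output is within $2^{-D-2}$ of the original on every Boolean input.*

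*Proof.* Level the circuit using identity gates, with the inputs and constants at level $0$. Each level has at most $S$ gates.

*Copies.* We choose a number $m(v)$ of copies for each gate $v$, from the top level down. Let $R(v)$ be the number of *requests* for $v$ made by copies on the level above, with $R(v)=0$ on the top level. Let $k$ be the fan-in of $v$ if it is an averaging gate, and $k=1$ otherwise. Take $m(v)$ to be the least number of the form $(ka)^2$, for a positive integer $a$, that is at least $R(v)/8$. Then

$$m(v)\le\big(\sqrt{R(v)/8}+k\big)^2\le R(v)/4+2S^2 .$$

Assign the requests for $v$ to its copies, at most eight to each. If $v$ is an averaging gate, each copy requests one input of $v$, with every input requested $m(v)/k$ times. Otherwise, each copy requests all of the at most two inputs of $v$.

Let $M_\ell$ be the number of copies on level $\ell$. They make at most $2M_\ell$ requests, so $M_{\ell-1}\le M_\ell/2+2S^3$. The top level has at most $S^3$ copies. Hence $M_\ell\le4S^3$ on every level.

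*Layers.* Define $F_\ell:\mathbb R^{M_{\ell-1}}\to\mathbb R^{M_\ell}$ as follows. First, each copy reads the coordinates assigned to its requests. This is a linear map of Euclidean operator norm at most $\sqrt8$. Copies of non-averaging gates then apply their gate. For an averaging gate $v$, apply $J$ to the vector of the $m(v)$ values read. If every copy on level $\ell-1$ holds the true value of its gate, then so does every copy on level $\ell$.

*Series.* Since $m(v)$ is a square, Section 2.3 provides an expander matrix $W$ on the copies of $v$. We have $\|W^s-J\|_2\le0.9^s$ for all $s\ge0$, so

$$J=I+\sum_{s\ge1}(W^s-W^{s-1}),\qquad\|W^s-W^{s-1}\|_2\le2\cdot0.9^{s-1}.$$

Let $F_{\ell,0}$ apply the non-averaging gates and the term $I$ to the values read. For $s\ge1$, let $F_{\ell,s}$ apply $W^s-W^{s-1}$ at each averaging gate and return zero elsewhere.

Applying $W$ means adding eight numbers and halving three times. So $F_{\ell,s}$ has depth $O(s+1)$ and size $O((s+1)S^3)$ without averaging gates. Lemma 7 now applies in the Euclidean norm, with $\lambda^2=0.9$ and $A=O(1)$. We can take $B=2^{O(D)}$, since the true values and the dimensions $M_\ell$ are $2^{O(D)}$. For a suitable $T=O(D)$, the Euclidean error is at most $2^{-D-2}$. Return any copy of the output gate. ∎

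Two more uses of Lemma 7 remove the analytic and square gates.

**Lemma 9** (Removing smooth gates). *Let a circuit without averaging gates have size $S$ and depth at most $D$. In polynomial time, we can construct a circuit of basic gates, of depth $O(D)$ and size $(SD)^{O(1)}$, whose output is within $2^{-D-1}$ of the original on every Boolean input.*

*Proof.* In each of two stages, level the circuit and let $F_\ell$ compute level $\ell$ from level $\ell-1$. Use the maximum norm. Gates that are not being expanded are placed entirely in $F_{\ell,0}$, so we can take $B=2^{O(D)}$.

First expand each analytic gate into its terms $a_s\,\mathrm{clip}(x)^s$. By (1), term $s$ has depth $O(s+1)$ over basic and square gates. Its magnitude is at most $\rho^s$ and its Lipschitz constant is at most $s\rho^s$. Lemma 7 applies with $\lambda^2=(1+\rho)/2$.

Next expand the square gates. Put $u=|\mathrm{clip}(x)|$, and let $\Lambda(u)=2u-4\,\mathrm{ReLU}(u-\frac12)$ be the tent map on $[0,1]$. Yarotsky (2017) showed that

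$$u^2=u-\sum_{s\ge1}4^{-s}\Lambda^{\circ s}(u),$$

where $\Lambda^{\circ s}$ is the $s$-fold iterate. Term $s$ has depth $O(s+1)$ over basic gates, magnitude at most $4^{-s}$, and Lipschitz constant at most $2^{-s}$. Lemma 7 applies with $\lambda^2=1/2$.

In each stage, $T=O(D)$ suffices for error $2^{-D-2}$. ∎

The last step uses on-line arithmetic. With a redundant digit set, finite automata can evaluate piecewise linear gates starting from the most significant digit (Trivedi and Ercegovac, 1977; Muller, 1994). Appendix A proves the form we need.

**Lemma 10** (Passing to Boolean gates). *Let a circuit of basic gates have size $S$ and depth at most $D$, and suppose its output has magnitude at least $2^{-D}$ on every Boolean input. In polynomial time, we can construct a Boolean circuit of fan-in two, depth $O(D)$, and size $(SD)^{O(1)}$ that computes the sign of the output.*

**Theorem 3** (Fan-In Collapse). *Let an averaging circuit have size $S$ and depth at most $D$, where $D\ge\log S$. Suppose its output has magnitude at least $2^{-D}$ on every Boolean input. Then the sign of the output is computed by a Boolean circuit of fan-in two, depth $O(D)$, and size $(SD)^{O(1)}$. This circuit can be constructed in time polynomial in $D$ and the description length of the original circuit.*

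*Proof.* Apply Lemma 8, and then Lemma 9 with a depth parameter that is $O(D)$ and at least $D$. The total error is at most $\frac34\cdot2^{-D}$. The resulting basic circuit thus has the correct sign, depth $O(D)$, and output magnitude at least $2^{-D-2}$. Apply Lemma 10. ∎

## 7 Conclusion

For padded looped transformers, the loop count corresponds to circuit depth. We have shown that the scale corresponds to the gate set. Constant scale gives gates of fan-in two. Logarithmic scale lets a head select one token among polynomially many, which gives unbounded AND and OR. A larger scale $g$ adds exactly the power of majority on $g$ bits. The hierarchies $\mathsf{NC}^d$, $\mathsf{AC}^d$, and $\mathsf{TC}^d$ therefore all arise within one architecture at one precision.

Two questions remain open. First, we do not characterize scales that are unbounded but $(\log n)^{o(1)}$. Lemma 1 suggests that the answer involves AND/OR gates of fan-in $2^{g^{O(1)}}$ and MAJ gates of fan-in $g^{O(1)}$. Second, we prove Theorem 2 under $\mathsf P$-uniformity, because Lemma 8 chooses the numbers of copies by a recursion through all levels. An $\mathsf L$-uniform version would put the three characterizations on the same footing.

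## Limitations

**Conditional Separations.** Our equalities are unconditional, but we do not separate $\mathsf{NC}^d$, $\mathsf{AC}^d$, and $\mathsf{TC}^d$. That a larger scale strictly increases power is equivalent to the corresponding circuit separation.

**Transformer Model.** The upper bounds use both $\varepsilon>0$ and the output margin. With $\varepsilon=0$, for example, masked pre-norm can return the sign of an average, which is a majority gate. The bounds also do not cover low-precision networks whose decisions depend on rounding, since rounding is not Lipschitz. Our constructions place the circuit in the position embeddings and patterns, so they are less uniform than those of Merrill and Sabharwal (2025a). At constant scale, the upper bound covers causal masking, but the matching construction uses other patterns. Finally, we make no claims about learnability.

## A Omitted Proofs

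**Proof of Lemma 4.** If $g^s\ge N$, Lemma 3 computes the sum exactly in depth $O(s)$. Assume $g^s<N$ and put $\delta=g^{-s}\le1/2$. It suffices to treat sums of bits. Indeed, we can estimate the number of ones in each bit position separately, and then combine the $g^{O(1)}$ estimates with their positive place values using Lemma 3.

*One seed.* Let $X\subseteq[N]$ be the set of ones. Put $R=100/\delta^2$, and let $B$ be the least power of two with $B\ge100R^2$. A *seed* consists of two independently chosen, pairwise independent hash functions

$$f:[N]\to\{0,1\}^{\lceil\log N\rceil},\qquad f':[N]\to[B].$$

Using truncated affine maps over a binary field, there are $n^{O(1)}$ seeds. For $0\le k\le\lceil\log N\rceil$, let $X_k$ consist of those $j\in X$ for which $f(j)$ begins with $k$ zeros. Then $|X_k|$ has mean $\mu_k=|X|/2^k$ and variance at most $\mu_k$.

Let $c_k=|f'(X_k)|$. For a fixed seed, $c_k$ is a sum of $B$ bits, each an OR of input bits. By Lemma 3, it is computable in depth $O(1+\log B/\log g)=O(s)$. Select the largest $k$ with $c_k\ge R$, or $k=0$ if there is none. The estimate for this seed is $2^kc_k$.

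*Accuracy.* Let $k_0$ be least with $\mu_{k_0}\le4R$. Consider three events.

1. Whenever $\mu_k\ge R/2$, we have $\big||X_k|-\mu_k\big|\le\delta\mu_k$. By Chebyshev's inequality, this fails with probability at most $\sum_k1/(\delta^2\mu_k)\le4/(\delta^2R)=0.04$, summing over such $k$.
2. Whenever $\mu_k<R/2$, we have $|X_k|<R$. This fails with probability at most $\sum_k4\mu_k/R^2\le4/R\le0.01$, summing over such $k$.
3. The function $f'$ is injective on $X_{k_0}$. This fails with probability at most $\mu_{k_0}^2/(2B)\le0.08$.

All three hold for more than $3/4$ of the seeds. For such a seed, $c_k=|X_k|$ for all $k\ge k_0$. If $k_0>0$, then $\mu_{k_0}>2R$, so $c_{k_0}\ge R$ by the first event. The selected $k$ is therefore at least $k_0$. If $k=0$, the estimate is exact. Otherwise $|X_k|\ge R$, so $\mu_k\ge R/2$ by the second event. The first event then places the estimate in the interval $I=[(1-\delta)|X|,(1+\delta)|X|]$.

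*All seeds.* Compute the estimates for all seeds in parallel. For each estimate $y$, run the approximate majority circuit on the bits indicating which seeds have estimate at most $y$. An estimate below $I$ is rejected. The largest estimate in $I$ is accepted. So the least accepted estimate lies in $I$, and we output it. This selection takes constant depth. ∎

**Proof of Lemma 10.** Level the circuit, with the inputs and constants at level $0$ and the output at level $D$. For a gate on level $\ell$ with value $x$, we define integers $X_0,X_1,\dots$ satisfying

$$X_0=0,\qquad|X_t-2^{t-2\ell}x|\le1.\tag{4}$$

By (4), the *digit* $X_t-2X_{t-1}$ lies in $[-3,3]$.

*The sequences.* On level $0$, we have $|x|\le1$, and we take $X_t=\lfloor2^tx\rfloor$ for $t\ge1$. For a gate on level $\ell\ge1$ whose inputs have sequences $Y_t$ and $Z_t$, put

$$P_t=2Y_t,\qquad2(Y_t\pm Z_t),\qquad Y_t,\qquad\text{or}\qquad2\max(Y_t,0)$$

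for identity, sum or difference, halving, or ReLU, respectively. In each case, $P_0=0$ and $|P_t-8\cdot2^{t-2\ell}x|\le4$. So $X_t=\lfloor(P_t+4)/8\rfloor$ satisfies (4).

*Finite state.* A finite automaton reading the digits of $Y$ can track $Y_t$ truncated to $[-3,3]$. If $|Y_{t-1}|<3$, it knows $Y_{t-1}$ exactly, and the next digit determines $Y_t$. If $|Y_{t-1}|\ge3$, then $Y_t$ has the same sign and $|Y_t|\ge3$.

It follows that a finite automaton can compute $P_t-2P_{t-1}$ from the input digits. This is immediate for the linear gates. For ReLU, the value is twice the input digit if $Y_{t-1}\ge3$ and zero if $Y_{t-1}\le-3$. Otherwise it is computed from the known values $Y_{t-1}$ and $Y_t$.

The automaton also tracks $r_t=P_t-8X_t\in[-4,3]$, which is determined by $r_t\equiv2r_{t-1}+(P_t-2P_{t-1})\pmod8$. It outputs the digit

$$X_t-2X_{t-1}=\frac{(P_t-2P_{t-1})-r_t+2r_{t-1}}8 .$$

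*The circuit.* Use one constant-size Boolean cell for each gate and each $t\le T=3D+1$. The cell for a gate at time $t$ depends only on the cell for the same gate at time $t-1$ and the cells for its inputs at time $t$. Digits on level $0$ are hardwired or selected by an input bit. Every path therefore passes through $O(D+T)=O(D)$ cells.

At the output gate, $|2^{T-2D}x|\ge2$. By (4), $X_T$ is nonzero and has the sign of $x$. One more automaton, tracking the truncation of $X_t$, returns this sign. ∎
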